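# Bounded versus unbounded harvesting of stochastic populations: the loss can have any order between one and two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manager who can harvest at rate at most $\mu$ earns less than one who can remove any amount instantly. How much less? Hening and Tran introduced models of interacting stochastic populations with bounded harvesting and seeding rates, and compared them numerically with the unbounded models. We determine how close the two kinds of models are when $\mu$ is large. For any number of self-limiting species with nondegenerate environmental noise, constant prices and bounded seeding, the loss in discounted yield is $O(1/\mu)$.

Our main result shows that this exponent cannot be improved, even when the optimal unbounded strategy is reflection at a continuous threshold and never jumps. We consider a $\theta$-logistic stock, $\theta\ge1$, which is harvested but not seeded. It is displaced by an uncontrolled, fast-growing competitor that it does not affect. From every positive initial state below the threshold, the loss has exact order $\mu^{-2}$ if $\theta<3/2$, order $\mu^{-2}\log\mu$ if $\theta=3/2$, and order $\mu^{-(2\theta+1)/(2\theta-1)}$ if $\theta>3/2$.

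## 1. Introduction

Harvested populations interact with other species and live in fluctuating environments. The population size at which harvesting should start therefore moves randomly in time. In singular control models the manager follows this moving target exactly, because any amount can be removed instantly. A real fleet has a finite capacity and lags behind.

For one species, both the bounded and the unbounded problem are solved by threshold strategies in the standard models (Alvarez & Shepp 1998, Alvarez 2001). For interacting species, Hening, Tran, Phan & Yin (2019) studied unbounded rates. Hening & Tran (2020) added three scenarios with bounds. We compare two of them:

- bounded seeding and unbounded harvesting, with value function $V_\infty$;
- bounded seeding and harvesting at rate at most $\mu$, with value function $V_\mu$.

Hening and Tran approximate each problem by Markov chains. They derive the Hamilton–Jacobi–Bellman equation for the second and leave it open for the first (their Theorem 2.6 and Remark 2.4). Their experiments show that the bound matters: in their logistic example the harvesting threshold drops from $1.25$ to $0.54$ when $\mu=3$. When only one of two competitors is controlled, they find a threshold that depends on the density of the other. To transfer a formula or a computation from one scenario to the other, one needs the size of $V_\infty-V_\mu$. They give no estimate for it.

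Convergence of bounded-rate problems to singular ones is known in several settings (Menaldi & Taksar 1989, Li & Žitković 2017). It underlies the numerical method of Ata, Harrison & Si (2023). Ekström, Mata & Saarinen (2026) prove monotone convergence for the ergodic harvesting of one species. Two rates are suggested by classical work. Uniform bounds for penalized elliptic equations (Evans 1979) point to $1/\mu$. The explicit solutions of the Brownian dividend problem (Jeanblanc-Picqué & Shiryaev 1995) give $1/\mu^2$ below the barrier. One might expect first order when the optimal strategy jumps and second order when it only reflects. We show that this is false in a standard competition model. We know of no earlier sharp rates for interacting populations.

Our contributions are the following.

1. We prove $V_\infty-V_\mu=O(1/\mu)$ for self-limiting systems with nondegenerate noise, constant prices and bounded seeding. No concavity is needed, and the discount rate is arbitrary.
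2. We find the optimal unbounded strategy in a two-species competition model of the type introduced by Gilpin & Ayala (1973), with no seeding and a dominant competitor that the stock does not affect. It is reflection at a continuous curve, which meets the axis with exponent $1/\theta$.
3. For this model we prove matching lower and upper bounds on the loss. Every order in $(1,2]$ occurs from below the threshold, and order $1$ occurs from above it. The lower bounds apply to all bounded-rate strategies.

Section 2 contains the model and the results. Section 3 gives an example and explains the mechanism. The proofs are in the appendices.

## 2. Model and Results

Let $S=(0,\infty)^d$ and $\overline S=[0,\infty)^d$. The abundances of $d$ species satisfy

$$dX_i=X_i\,r_i(X)\,dt+X_i\,(\sigma\,dw)_i-dY_i+C_i\,dt,\qquad X(0-)=x\in\overline S. \tag{2.1}$$

Here $w$ is a standard $d$-dimensional Brownian motion and $\sigma$ is a constant matrix. The process $Y_i$ is the cumulative harvest of species $i$, and $C_i$ is its seeding rate.

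**Notation.** The letters $c$ and $K$ denote positive constants that may change from line to line. They never depend on $\mu$ or on the strategy. We write $A\asymp B$ if $cB\le A\le KB$, and $\|\cdot\|_n$ for the norm of $L^n(\mathbb P)$.

**Control strategy.** Fix a set $I\subset\{1,\dots,d\}$ of harvestable species and maximal seeding rates $\lambda\in[0,\infty)^d$. A strategy is a progressively measurable pair $(Y,C)$ such that:

(a) $Y$ is right continuous and nondecreasing, $Y(0-)=0$, and $Y_i=0$ for $i\notin I$;

(b) $0\le C\le\lambda$;

(c) the solution of (2.1) stays in $\overline S$.

We use the weak formulation: the filtered probability space carrying $w$ is part of the strategy. Given constant prices $0<f_i<g_i$ and a discount rate $\delta>0$, the performance function is

$$J(x,Y,C)=\mathbb E\int_{[0,\infty)}e^{-\delta t}\big(f\cdot dY(t)-g\cdot C(t)\,dt\big).$$

**The loss.** Let $V_\infty(x)$ be the supremum of $J$ over all strategies. Let $V_\mu(x)$ be the supremum over those with $dY_i=R_i\,dt$ and $0\le R_i\le\mu$. We study

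$$\Delta_\mu(x)=V_\infty(x)-V_\mu(x)\ge0 .$$

### 2.1. A general upper bound

**Assumption 2.1.** The matrix $\sigma$ is invertible. The function $r$ is $C^1$ on $\overline S$, and its derivatives grow at most polynomially. For some $v\in S$,

$$|x|^{-1}\sum_iv_ix_ir_i(x)\to-\infty\quad\text{as }|x|\to\infty .$$

**Remark 2.2.** The last condition expresses self-limitation. The logistic, competitive and predator–prey examples of Hening & Tran (2020) all satisfy Assumption 2.1.

**Theorem 2.3.** *Suppose Assumption 2.1 holds. For every bounded subset of $\overline S$ there is $K$ such that $\Delta_\mu\le K/\mu$ on this set for all $\mu\ge1$.*

### 2.2. The exact order for two competing species

We now harvest only species 1 and allow no seeding. The dynamics is

$$\begin{aligned}
dX_1&=X_1\big(b_1-a_{11}X_1^\theta-a_{12}X_2\big)dt+\sigma_1X_1\,dw_1-dY,\\
dX_2&=X_2\big(b_2-a_{22}X_2\big)dt+\sigma_2X_2\,dw_2 .
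\end{aligned}\tag{2.2}$$

All constants are positive and $\theta\ge1$. For $\theta=1$ this is a Lotka–Volterra system. Assumption 2.1 holds for every $\theta\geq1$.

**Assumption 2.4.** The coefficients of (2.2) satisfy

$$b_1>\delta,\qquad a_{12}\ge a_{22},\qquad b_2\ge\sigma_2^2+(1+\theta)\Big(b_1+\frac{\theta\sigma_1^2}{2}\Big).$$

The first inequality makes the stock worth keeping while the competitor is rare. The other two say that the competitor is dominant and recovers quickly from low densities.

**Proposition 2.5.** *Suppose Assumption 2.4 holds. There are $x_2^*\in(0,\infty)$ and a bounded continuous function $L:(0,\infty)\to[0,\infty)$ with the following properties.*

*(a) An optimal unbounded strategy from $x\in S$ removes $(x_1-L(x_2))^+$ at time $0$ and then reflects $X_1$ downward at $L(X_2)$. It has no jumps after time $0$.*

*(b) $L$ is positive exactly on $(0,x_2^*)$, and $L^\theta$ is a Lipschitz function of $\log x_2$.*

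*(c) $L(x_2)\asymp(x_2^*-x_2)^{1/\theta}$ as $x_2\uparrow x_2^*$.*

Our main result is the following.

**Theorem 2.6.** *Consider (2.2) under Assumption 2.4, and fix $x\in S$.*

*(a) If $x_1\le L(x_2)$, then as $\mu\to\infty$*

$$\Delta_\mu(x)\asymp\begin{cases}\mu^{-2},&1\le\theta<3/2,\\ \mu^{-2}\log\mu,&\theta=3/2,\\ \mu^{-(2\theta+1)/(2\theta-1)},&\theta>3/2.\end{cases}$$

*(b) If $x_1>L(x_2)$, then $\Delta_\mu(x)\asymp\mu^{-1}$.*

Part (b) shows that Theorem 2.3 is sharp. In part (a) the exponent $(2\theta+1)/(2\theta-1)$ takes every value in $(1,2)$. So the exponent in Theorem 2.3 cannot be raised even if the growth of the stock is strictly concave and the optimal strategy is continuous.

**Remark 2.7.** The slow rates in part (a) are caused by the interaction. If $a_{12}=0$ and $b_1>\delta$, the optimal threshold is constant (Alvarez 2001). The proof in Section C.2 then gives $\Delta_\mu=O(\mu^{-2})$ below the threshold, for every $\theta\ge1$.

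**Remark 2.8.** Theorem 2.3 still applies if bounded seeding or an effect of species 1 on species 2 through competition is added to (2.2). We do not determine the exact order in those cases.

## 3. Example

Take

$$\delta=0.05,\quad b_1=\sigma_1=0.2,\quad b_2=3,\quad \sigma_2=a_{11}=a_{12}=a_{22}=1 .$$

Assumption 2.4 holds for $1\le\theta\le5$. From a state below the threshold, Theorem 2.6 gives these orders.

| $\theta$ | $1$ | $3/2$ | $2$ | $3$ | $5$ |
|---|---|---|---|---|---|
| $\Delta_\mu$ | $\mu^{-2}$ | $\mu^{-2}\log\mu$ | $\mu^{-5/3}$ | $\mu^{-7/5}$ | $\mu^{-11/9}$ |

Keeping the loss below $\varepsilon$ takes a capacity of order $\varepsilon^{-1/2}$ when $\theta=1$, and of order $\varepsilon^{-9/11}$ when $\theta=5$.

***Biological interpretation:*** *As the competitor spreads, the manager draws the stock down. The last of it is taken when the competitor reaches $x_2^*$. When $\theta$ is large, a small stock feels almost no crowding, so all its individuals become unprofitable at almost the same moment. A small rise in the competitor then calls for a large harvest, which a bounded fleet cannot deliver in time.*

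The exponents can be guessed from this picture. At stock level $a$ the threshold has slope of order $a^{1-\theta}$. In time $t$ it moves by about $a^{1-\theta}\sqrt t$, while the fleet removes $\mu t$. The fleet catches up after a time $a^{2-2\theta}/\mu^2$, unless it has already removed the whole stock, which takes time $a/\mu$. The delay at level $a$ is thus

$$\omega(a)=\min\Big\{\frac a\mu,\ \frac{a^{2-2\theta}}{\mu^2}\Big\}.\tag{3.1}$$

In Appendix C we prove that $\Delta_\mu\asymp\int_0^1\omega(a)\,da$ below the threshold. Splitting the integral at $a=\mu^{-1/(2\theta-1)}$ gives the three cases of Theorem 2.6(a).

## Appendix A. Proof of Theorem 2.3

Fix a bounded set of initial states and a strategy $(Y,C)$ with state process $X$. We place the harvest $Y$ in a backlog and clear the backlog at a bounded rate. A change of measure then absorbs the effect of the delay on the growth rates.

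Call a process $\zeta$ *tame* if for every $n\geq1$ there are $K_n$ and $\mu_n$ such that

$$\big\|\sup_{s\le t}|\zeta(s)|\big\|_n\le K_n(1+t)^{K_n}\qquad\text{for all } t\ge0,\ \mu\ge\mu_n .$$

The constants must not depend on $x$, on $\mu$ or on the strategy. Sums, products and time integrals of tame processes are tame. So are their Itô integrals, by the Burkholder–Davis–Gundy inequality.

**Step 1: moments.** By Assumption 2.1, the drift of $(1+v\cdot X)^n$ is bounded above for each $n$, and harvesting only decreases this process. Hence $\mathbb E|X(t)|^n\le K_n(1+t)$. Moreover,

$$v\cdot X(t)+v\cdot Y(t)\le v\cdot x+Kt+\sum_i\int_0^tv_iX_i(\sigma\,dw)_i ,$$

so $X$ and $Y$ are tame. Integrating $e^{-\delta t}f\cdot X(t)$ by parts gives, for every strategy,

$$J=f\cdot x+\mathbb E\int_0^\infty e^{-\delta t}\big[\varphi(X)-(g-f)\cdot C\big]dt,\qquad \varphi(x)=\sum_if_ix_i\,(r_i(x)-\delta).\tag{A.1}$$

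In particular $V_\infty$ is bounded on bounded sets, so we may assume that $\mu$ is large.

**Step 2: the bounded-rate strategy.** Define the backlog $B\ge0$ by

$$dB_i=B_i\big(r_i(X)dt+(\sigma\,dw)_i\big)+dY_i-\frac\mu2\,\frac{B_i}{1+B_i}\,dt,\qquad B(0-)=0.\tag{A.2}$$

Put $\widehat X=X+B$ and $u_i=\mu B_i/\big(2(1+B_i)\widehat X_i\big)$, with $u_i=0$ when $B_i=0$. Then $0\le u_i\le\mu/2$ and

$$d\widehat X_i=\widehat X_i\big((r_i(X)-u_i)dt+(\sigma\,dw)_i\big)+C_i\,dt,\qquad\widehat X(0)=x .$$

Let $\widetilde X$ solve the same linear equation with $r_i(\widehat X)$ in place of $r_i(X)$. By variation of constants,

$$e^{-\alpha}\widehat X\le\widetilde X\le e^{\alpha}\widehat X,\qquad\text{where }\alpha(t)=\int_0^t|r(\widehat X)-r(X)|\,ds.\tag{A.3}$$

Set $\eta=\sigma^{-1}\big(r(\widetilde X)-r(\widehat X)\big)$ and

$$T=\inf\Big\{t:\ |B(t)|+|r(X(t))|\ge\mu^{1/4}\ \text{ or }\ \alpha(t)\ge\log2\ \text{ or }\int_0^t|\eta|^2ds\ge1\Big\}.$$

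Let $\mathcal E$ be the stochastic exponential of $\int_0^{\cdot\wedge T}\eta\cdot dw$. It is a martingale bounded in every $L^n$, and it defines a measure $\widetilde{\mathbb P}$. Under this measure $\widetilde w=w-\int_0^{\cdot\wedge T}\eta\,ds$ is a Brownian motion.

Up to time $T$, the process $\widetilde X$ solves (2.1) driven by $\widetilde w$, with seeding rate $C$ and harvesting rates

$$R_i=u_i\widetilde X_i\le2u_i\widehat X_i\le\mu .$$

For $i\notin I$ we have $B_i=0$, hence $R_i=0$. After $T$ we neither harvest nor seed. This defines a bounded-rate strategy. Call its performance $\widetilde J$.

**Step 3: estimates.** In this step all processes are stopped at $T$. Before $T$, the per-capita drift in (A.2) is at most $-\sqrt\mu$. Therefore

$$B_i(t)\le Y_i(t)\,\sup_{s\le t}\exp\big((\sigma w)_i(t)-(\sigma w)_i(s)-\sqrt\mu\,(t-s)\big).$$

The last factor is the exponential of a reflected Brownian motion with drift $-\sqrt\mu$. For large $\mu$, its supremum over any unit interval has a bounded $n$th moment. So $B$ is tame.

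By (A.2), $\mu\int_0^tB_i/(1+B_i)\,ds$ is tame, and hence so is $\mu\int_0^t|B|\,ds$. Using (A.3) and the growth bound on $\nabla r$, we find in turn that

$$\mu\alpha,\qquad\mu(\widetilde X-\widehat X),\qquad\mu\eta,\qquad\mu(\mathcal E-1)$$

are tame. Markov's inequality gives $\mathbb P(T\le t)\le K(1+t)^K\mu^{-4}$. The Cauchy–Schwarz inequality then gives $\widetilde{\mathbb P}(T\le t)\le K(1+t)^K\mu^{-2}$.

**Step 4: comparison.** Apply (A.1) to both strategies. By Step 1 and the Cauchy–Schwarz inequality, the times $t\ge T$ contribute $O(1/\mu)$ to each. For $t<T$, the integrand for $\widetilde J$ under $\mathbb P$ is $\mathcal E\,[\varphi(\widetilde X)-(g-f)\cdot C]$.

Replace $\mathcal E$ by $1$, then $\widetilde X$ by $\widehat X$, then $\widehat X$ by $X$. By Step 3, each replacement changes the expected integral over $[k,k+1]$ by at most $Ke^{-\delta k}(1+k)^K/\mu$. Thus $\widetilde J\ge J-K/\mu$. Taking the supremum over $(Y,C)$ completes the proof. $\square$

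## Appendix B. Properties of the value function

From now on we consider (2.2) under Assumption 2.4. A change of units makes $f_1=a_{11}=1$ and multiplies $\mu$ by a constant. We write $x=x_1$, $y=\log x_2$ and $y_t=\log X_2(t)$, and we regard $L$ as a function of $y$.

### B.1. Reduction to optimal stopping

We use the connection between singular control and optimal stopping (Karatzas & Shreve 1984, Boetius & Kohlmann 1998), which is explicit here. Put

$$G_t=\exp\Big(\int_0^t(b_1-a_{12}X_2)\,ds+\sigma_1w_1(t)-\tfrac12\sigma_1^2t\Big),\qquad A_t=\theta\int_0^tG_s^\theta\,ds .$$

The unharvested stock started at $a$ is $\xi^a_t=aG_t(1+a^\theta A_t)^{-1/\theta}$. With $\kappa=a^\theta$, define

$$\Pi^a_t=e^{-\delta t}\partial_a\xi^a_t=\frac{e^{-\delta t}G_t}{(1+\kappa A_t)^{1+1/\theta}},\qquad Z^a_t=(\kappa_t,y_t),\qquad\kappa_t=(\xi^a_t)^\theta=\frac{\kappa G_t^\theta}{1+\kappa A_t}.$$

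We set $\Pi^a_\infty=0$ and often drop the superscript. Itô's formula gives

$$d\Pi=\Pi\,\big(-\psi(Z)\,dt+\sigma_1dw_1\big),\qquad\psi(\kappa,y)=\delta-b_1+(1+\theta)\kappa+a_{12}e^y .\tag{B.1}$$

Under any strategy, $U=X_1/G$ satisfies $dU=-G^\theta U^{1+\theta}dt-dY/G$. Hence $U^{-\theta}-A$ is nondecreasing. It follows that $X_1(t)=\xi_t^{\nu(t)}$ for an adapted, right continuous, nonincreasing process $\nu\ge0$ with $\nu(0-)=x$. Conversely, every such $\nu$ defines a strategy.

We call $\tau_a=\inf\{t:\nu(t)\le a\}$ the time at which *label* $a$ is harvested. By the chain rule,

$$Y(t)=\int_0^x(\partial_a\xi^a)_{\tau_a}\,1_{\{\tau_a\le t\}}\,da,\qquad J=\int_0^x\mathbb E\,\Pi^a_{\tau_a}\,da .\tag{B.2}$$

This leads to the stopping problem

$$p(\kappa,y)=\sup_\tau\mathbb E\,\Pi_\tau\ \ge1,\qquad H=\{p=1\}\subset[0,\infty)\times\mathbb R .$$

By Itô's formula and Assumption 2.4,

$$G/X_2\quad\text{and}\quad G^{1+\theta}/X_2\quad\text{are supermartingales.}\tag{B.3}$$

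By the maximal inequality, $\sup_tG_tX_2(t)^{-1/(1+\theta)}$ belongs to $L^{3/2}$. Since $X_2$ is tame, Hölder's inequality gives $\mathbb E\sup_te^{-\delta t/2}G_t<\infty$. Also $\Pi_t\le e^{-\delta t}G_t$, and $G$ decreases with $y$. Dominated convergence now shows that $p$ is finite and continuous.

The gain $\Pi$ is continuous, tends to $0$, and has an integrable supremum. The general theory of optimal stopping (Peskir & Shiryaev 2006, Section 2), applied to the Markov process $(\Pi,Z)$, therefore gives the following.

- The process $\Sigma_t=\Pi_t\,p(Z_t)$ is a continuous supermartingale of class (D), with $\Sigma_\infty=0$.
- The time $\tau^*=\inf\{t:Z_t\in H\}$ is optimal, and $\Sigma$ is a martingale up to $\tau^*$.

These facts persist in any filtration for which $w$ is a Brownian motion.

Since $p$ is nonincreasing in $\kappa$, we can write $H=\{\kappa\ge\ell(y)\}$. Put $L=\ell^{1/\theta}$. By (B.1), waiting briefly is profitable wherever $\psi<0$. Thus

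$$\psi\ge0\quad\text{on }H.\tag{B.4}$$

### B.2. The threshold

**Lemma B.1.** *The function $\ell$ is bounded. Its zero set is a half-line $[y^*,\infty)$ with $y^*\in\mathbb R$, and $\psi(0,y^*)>0$.*

*Proof.* Let $h(s)=\frac12(N/s+s/N)$ for $s\le N$ and $h(s)=1$ for $s\ge N$. Then $h\ge1$ is $C^1$ and piecewise $C^2$.

For $a>0$ we have $a\Pi_t=\xi_t\exp\big(-\int_0^t(\delta+\theta\xi^\theta)ds\big)$. Up to a positive factor, the drift of $\Pi h(\xi)$ is therefore at most

$$\frac{\xi^2}N\Big(b_1+\frac{\sigma_1^2}2-\xi^\theta\Big)-\frac{\delta N}2\quad\text{if }\xi<N,\qquad\qquad \xi\,(b_1-\xi^\theta)\quad\text{if }\xi>N .$$

Both are negative for large $N$. Hence $p(a^\theta,y)\le h(a)$, and $L\le N$.

For $\kappa=0$, the drift of $\Pi h(X_2)$ divided by $\Pi$ is at most

$$-\frac{\delta N}{2X_2}+\frac{X_2}{2N}(b_1+b_2-a_{12}X_2)\quad\text{if }X_2<N,\qquad\qquad b_1-a_{12}X_2\quad\text{if }X_2>N .$$

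Here we used that $G/X_2$ has nonpositive drift. Again both expressions are negative for large $N$, so $p(0,y)=1$ for large $y$. The function $p(0,\cdot)$ is nonincreasing. By (B.4) and $b_1>\delta$, it exceeds $1$ for very negative $y$. This defines $y^*$, and $\psi(0,y^*)\ge0$.

Suppose $\psi(0,y^*)=0$. Start at $(0,y^*)$, and let $\tau$ be the exit time of $s=y_t-y^*$ from $(-2\rho,\rho)$. Put

$$\phi(s)=1+k(s-\rho)^2(s+2\rho),\qquad k=\frac{a_{12}e^{y^*}}{3\sigma_2^2}.$$

Then $\phi=1$ at both endpoints, and the drift of $\Pi\phi$ is $\Pi\cdot O(\rho^2)$. Since $\mathbb E\int_0^\tau\Pi\,dt=O(\rho^2)$, we get $\mathbb E\,\Pi_\tau=1+2k\rho^3+O(\rho^4)$. For small $\rho$ this contradicts $p(0,y^*)=1$. $\square$

We record two tools. First, let $T^*=\inf\{t:y_t\ge y^*\}$, so that $\tau^*\le T^*$. If $y\le y^*$ and $\tau\le T^*$, then $G_\tau\le e^{y^*}G_\tau/X_2(\tau)$. Conditioning at time $t$ and using (B.3),

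$$\mathbb E\big[e^{-\delta\tau}G_\tau(1+A_\tau)\big]\le e^{y^*-y}+\theta e^{y^*}\int_0^\infty e^{-\delta t}\,\mathbb E\frac{G_t^{1+\theta}}{X_2(t)}\,dt\le Ke^{-y}.\tag{B.5}$$

Second, for $0<\rho\le1$ let $T_\rho=\rho^2\wedge\inf\{t:|w(t)|\ge\rho\}$. Since $|w|^2-2t$ is a martingale, every stopping time $\tau$ satisfies

$$\rho^2\,\mathbb P(T_\rho\le\tau)\le3\,\mathbb E[\tau\wedge T_\rho].\tag{B.6}$$

Outside $H$, both $\kappa$ and $y$ are bounded above. From any starting point outside $H$ we therefore have

$$|\log G_t|+|\log\Pi_t|+|y_t-y|+|\log(\kappa_t/\kappa)|\le K\rho\qquad\text{for } t\le T_\rho .\tag{B.7}$$

If $\kappa=0$, then $\kappa_t=0$ and the last term is omitted.

The next lemma compares derivatives of the value in two directions. This idea appears in Soner & Shreve (1991) and De Angelis & Stabile (2019). Here the right variable is $\kappa=a^\theta$ rather than $a$.

**Lemma B.2.** *(a) The function $\ell$ is Lipschitz on $\mathbb R$.*

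*(b) There are $K_1$ and a rectangle $\mathcal U=[0,\kappa_0]\times[y^*-\kappa_0,y^*+\kappa_0]$ on which $\psi\ge c$, with the following property. If $(\kappa,y),(\kappa',y')\in\mathcal U$ and $y'-y\ge K_1|\kappa'-\kappa|$, then $p(\kappa',y')\le p(\kappa,y)$.*

*Proof.* Since $\partial_yy_t=\exp(-a_{22}\int_0^tX_2\,ds)$, the process

$$D_t=-\partial_y\log G_t=\frac{a_{12}}{a_{22}}\Big(1-e^{-a_{22}\int_0^tX_2\,ds}\Big)$$

is increasing and bounded. Direct differentiation gives

$$\partial_\kappa\Pi_t=-\Big(1+\frac1\theta\Big)\frac{\Pi_tA_t}{1+\kappa A_t},\qquad\partial_y\Pi_t=-\Pi_t\Big(D_t-(1+\theta)\frac{\kappa\int_0^tD\,dA}{1+\kappa A_t}\Big).$$

Hence $|\kappa\,\partial_\kappa\Pi|\le2\Pi$ and $|\partial_y\Pi|\le\theta D\Pi$. It follows that $\log p$ is Lipschitz in $(\log\kappa,y)$, and Lipschitz in $y$ when $\kappa=0$.

Fix $z=(\kappa,y)\notin H$. Let $\tau$ be its optimal time, and put $m=\mathbb E[\tau\wedge T_1]$. Keeping $\tau$ fixed, let $F(z')$ be the expectation of $\Pi_\tau$ from the starting point $z'$. Then $F\le p$ and $F(z)=p(z)$. By (B.5) and the boundedness of $D$, we may differentiate $F$ at $z$ under the expectation. We need three estimates.

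(i) *We have $-\partial_\kappa F\ge cm$.* Indeed, $\mathbb E[\Pi_\tau\mid\mathcal F_{\tau\wedge T_1}]=\Sigma_{\tau\wedge T_1}\ge c$ by (B.7). The process $A/(1+\kappa A)$ is increasing, and it is at least $ct$ on $[0,T_1]$.

(ii) *We have $|\partial_yF|\le Kp(z)m$.* On $[0,T_1]$ we have $D_t\le Kt$. We also have $\Sigma_t\le Kp(z)$ there, by (B.7) and the Lipschitz property of $\log p$. Using (B.6),

$$\mathbb E[\Pi_\tau D_\tau]\le Km+K\,\mathbb E[\Sigma_{T_1};\,T_1<\tau]\le Kp(z)m .$$

(iii) *If $y\ge y^*-1$, then $|\partial_\kappa F|\le Km$ and $-\partial_yF\ge(c-K\kappa)m$.* The Markov property at $T_1$, together with (B.5) and (B.6), gives

$$\mathbb E[\Pi_\tau A_\tau]\le Km+K\,\mathbb P(T_1<\tau)\le Km .$$

In this range $D_t\ge ct$ on $[0,T_1]$, so $\mathbb E[\Pi_\tau D_\tau]\ge cm$ as in (i). Both claims follow.

Now consider a segment with direction $e$, and suppose $\partial_eF(z)\le0$ at each of its points $z\notin H$. At these points

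$$p(z)-p(z-\varepsilon e)\le F(z)-F(z-\varepsilon e)\le o(\varepsilon).$$

At points of $H$ the left side is at most $0$. A continuous function with nonpositive upper left Dini derivative is nonincreasing. So $p$ is nonincreasing along the segment.

For (a), take the segments $(\ell(y)+K_2t,\ y\pm t)$ with $0\le t\le1$. On them $p\le p(\ell(y),y\pm t)\le K$, whatever the value of $K_2>0$. By (i) and (ii), $p$ is nonincreasing along them if $K_2$ is large. They start in $H$, so they lie in $H$. Thus $\ell(y\pm t)\le\ell(y)+K_2t$.

For (b), choose $\kappa_0$ small and apply (iii) to the segment joining the two points. The bound $\psi\ge c$ follows from Lemma B.1. $\square$

*Proof of Proposition 2.5.* Put $x_2^*=e^{y^*}$. Part (b) follows from Lemmas B.1 and B.2(a).

For $y<y^*$ close to $y^*$, Lemma B.2(a) gives $\ell(y)\le K(y^*-y)$. Lemma B.2(b) gives $(0,y+K_1\ell(y))\in H$, that is, $K_1\ell(y)\ge y^*-y$. This proves (c).

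For (a), define $\nu_0(t)\in[0,x]$ by $\xi_t^{\nu_0(t)}=\xi^x_t\wedge L(y_t)$, and let $\nu^*(t)=\min_{s\le t}\nu_0(s)$. This process is continuous on $[0,\infty)$, and the corresponding strategy is the reflection described in (a). It harvests each label $a<x$ at the first time $Z^a$ enters $H$. By (B.2) it is optimal, and

$$V_\infty=\int_0^xp(a^\theta,y)\,da. \tag{B.8}$$

$\square$

We also need a probabilistic form of the quadratic nondegeneracy estimate for obstacle problems (see Caffarelli 1998). Let $\mathcal U'$ be the rectangle $\mathcal U$ with $\kappa_0$ replaced by $\kappa_0/2$.

**Lemma B.3.** *There are $c_0,K_0,\rho_0>0$ with the following property. Suppose $(\kappa,y)\in\mathcal U'$, $0<\rho\le\rho_0$ and $p(\kappa,y)\le1+c_0\rho^2$. Then $H\cap\mathcal U$ contains every point $z'=(\kappa',y')$ with*

$$\kappa'\geq0,\qquad|\kappa'-\kappa|\le\rho,\qquad K_0\rho\le y'-y\le3K_0\rho .$$

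*Proof.* Suppose such a point $z'$ is not in $H$, and start there. By (B.7), $|Z_t-z'|\le K\rho$ on $[0,T_\rho]$. Choose $K_0$ large and then $\rho_0$ small. Then on this time interval $Z_t\in\mathcal U$, and Lemma B.2(b) gives $p(Z_t)\le1+c_0\rho^2$.

Put $\varsigma=\tau^*\wedge T_\rho$. By the martingale property of $\Sigma$, (B.1) and (B.6),

$$0<p(z')-1=\mathbb E\big[\Pi_\varsigma(p(Z_\varsigma)-1)\big]-\mathbb E\int_0^\varsigma\Pi\,\psi(Z)\,dt\le(Kc_0-c)\,\mathbb E\varsigma .$$

This is impossible when $c_0$ is small. $\square$

## Appendix C. Proof of Theorem 2.6

With $\omega$ as in (3.1), part (a) amounts to $\Delta_\mu\asymp\int_0^1\omega(a)\,da$. Note that $\omega(a)\asymp\omega(a')$ when $a\le a'\le2a$, and that $\int_0^1\omega\ge c\mu^{-2}$.

### C.1. The lower bounds

Fix a strategy with harvesting rate at most $\mu$, where $\mu\geq1$. By (B.2) and (B.8),

$$V_\infty-J=\int_0^x\mathcal R(a)\,da,\qquad\text{where }\mathcal R(a)=p(a^\theta,y)-\mathbb E\,\Pi^a_{\tau_a}\ge0 .$$

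Let $\Lambda$ be the increasing process in the Doob–Meyer decomposition of $\Sigma$. Then $\mathcal R(a)=\mathbb E[\Sigma_{\tau_a}-\Pi_{\tau_a}]+\mathbb E\Lambda_{\tau_a}$. While $Z$ is in the open set $H^\circ=\{\kappa>\ell(y)\}$ we have $\Sigma=\Pi$, so $d\Lambda=\Pi\psi\,dt$ there. Consequently

$$\mathcal R(a)\ge\mathbb E\big[\Pi^a_{\tau_a}\big(p(Z^a_{\tau_a})-1\big);\,\tau_a<\infty\big]+\mathbb E\int_0^{\tau_a}\Pi^a\,\psi(Z^a)\,1_{H^\circ}(Z^a)\,dt .\tag{C.1}$$

Both terms are nonnegative. The first is a cost of harvesting early, and the second a cost of harvesting late. Two nearby labels cannot be harvested at the same time, and we show that one of them must pay.

**Lemma C.1.** *Let $y<y^*$. There are $a_0\in(0,x/2)$ and $c,c_3>0$ such that*

$$\mathcal R(a)+\mathcal R(a+\varepsilon)\ge\frac{c\,\varepsilon}\mu\qquad\text{whenever }0<a\le a_0\text{ and }0<\varepsilon\le\min\Big\{a,\ \frac{c_3\,a^{2-2\theta}}\mu\Big\}.$$

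*Proof.* Put $a'=a+\varepsilon$, $\varsigma=\tau_{a'}\wedge T^*$ and $\rho^2=c_1\varepsilon/\mu$, where $c_1\le1$ is chosen below. Since $\rho^2\le a_0$, we can make $\rho$ small by taking $a_0$ small. Let

$$\Omega_1=\big\{\varsigma\le N,\ \ |\log G_t|+|y_t|\le N\text{ for all }t\le\varsigma\big\}\in\mathcal F_\varsigma .$$

This event contains the one obtained by replacing $\varsigma$ with $T^*$. So we can fix $N$, independently of the strategy, with $\mathbb P(\Omega_1)\ge c$.

Let $\Omega_2$ be the event that

$$\begin{aligned}&|w_1(\varsigma+t)-w_1(\varsigma)|\le\rho\ \text{ and }\ |y_{\varsigma+t}-y_\varsigma|\le3K_0\rho&&\text{for }0\le t\le\rho^2,\\ &y_{\varsigma+t}-y_\varsigma\ge K_0\rho&&\text{for }\rho^2/2\le t\le\rho^2.\end{aligned}$$

The drift of $y_t$ is bounded in this range. By Brownian scaling, $\mathbb P(\Omega_2\mid\mathcal F_\varsigma)\ge c$ on $\Omega_1$.

On $\Omega_1\cap\Omega_2$, every label in $(0,2a_0]$ satisfies $\partial_a\xi\ge\Pi\ge c_2$ up to time $\varsigma+\rho^2$. The constant $c_2\le1$ does not depend on $c_1$. If $\tau_a\le\varsigma+\rho^2$, then all labels in $(a,a')$ are harvested during $[\varsigma,\varsigma+\rho^2]$. By (B.2) this forces $c_2\varepsilon\le\mu\rho^2=c_1\varepsilon$. We choose $c_1=c_2/2$, so that

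$$\tau_a>\varsigma+\rho^2\quad\text{on }\Omega_1\cap\Omega_2 .\tag{C.2}$$

Split $\Omega_1$ into two $\mathcal F_\varsigma$-measurable events.

*Case 1: $p(Z^{a'}_\varsigma)>1+c_0\rho^2$.* Then $\varsigma<T^*$, so $\varsigma=\tau_{a'}$. By the first term of (C.1), $\mathcal R(a')$ is at least $c\rho^2$ times the probability of this case.

*Case 2: $p(Z^{a'}_\varsigma)\le1+c_0\rho^2$.* The point $Z^{a'}_\varsigma$ lies in $[0,Ka_0^\theta]\times[-N,y^*]$. The function $p$ is continuous and exceeds $1$ on $\{0\}\times[-N,y^*)$. Hence $Z^{a'}_\varsigma\in\mathcal U'$ if $a_0$ is small.

The first coordinates of $Z^a_\varsigma$ and $Z^{a'}_\varsigma$ differ by at most $Ka^{\theta-1}\varepsilon$. This is at most $\rho/3$ if $c_3$ is small. On $\Omega_2$, the first coordinate of $Z^a$ moves by at most $Ka^\theta\rho\le\rho/3$ during $[\varsigma,\varsigma+\rho^2]$, and it stays positive.

By Lemma B.3, on $\Omega_2$ we have $Z^a\in H^\circ\cap\mathcal U$ throughout the second half of this interval. By (C.2) and the second term of (C.1), $\mathcal R(a)$ is at least $c\rho^2$ times the probability of this case.

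Adding the two cases proves the lemma. $\square$

Let $0<x\le L(y)$, so that $y<y^*$. For $s=2^{-j}a_0$ with $j\ge1$, take $\varepsilon=c\mu\,\omega(s)$ with $c$ small. Lemma C.1 then applies to every $a\in[s,2s]$. Integrating over $a$ gives

$$\int_s^{3s}\mathcal R(a)\,da\ge c\,s\,\omega(s).$$

Each point lies in at most two of the intervals $[s,3s]$. Summing over $j$ yields $V_\infty-J\ge c\int_0^1\omega$. This is the lower bound in (a).

Now let $x>L(y)$, and choose $L(y)<a_1<a_2<x$. By (B.4), $\psi>0$ on $H^\circ$, because $\psi$ is strictly increasing in $\kappa$. For some $t_1>0$, the following both hold up to time $t_1$ with probability at least $1/2$:

- $\Pi^a\ge1/2$ for all $a\le x$;
- $Z^a$ stays in a fixed compact subset of $H^\circ$ for all $a\in[a_1,a_2]$.

On this event, (B.2) gives $\tau_{a_2}\ge\min\{t_1,(x-a_2)/(2\mu)\}$. By (C.1), $\mathcal R\ge c/\mu$ on $[a_1,a_2]$. Together with Theorem 2.3, this proves (b).

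### C.2. The upper bound

Let $0<x\le L(y)$ and let $\mu$ be large. Write $X^*$ and $Y^*$ for the optimally reflected stock and its harvest. Then $Y^*$ is continuous, $Y^*(0)=0$, and $X^*\le\overline L:=\sup L$.

**Step 1: following the optimal stock.** Let $X$ solve the first equation of (2.2) with $dY=\mu\,dt-dk$, where the nondecreasing process $k$ reflects $X$ upward at $X^*$. The backlog $B=X-X^*\ge0$ satisfies

$$dB=B(\pi\,dt+\sigma_1dw_1)+dY^*-\mu\,dt+dk,$$

where

$$b_1-a_{12}X_2-(1+\theta)X^\theta\le\pi\le b_1-B^\theta .$$

After dividing by the stochastic exponential of $\int(\pi\,dt+\sigma_1dw_1)$, Skorokhod's formula shows that $dk\le\mu\,dt$. So this strategy has rate in $[0,\mu]$, and its rate equals $\mu$ while $B>0$.

Put $W=(X-\overline L)^+$. By (A.1),

$$\Delta_\mu\le\mathbb E\int_0^\infty e^{-\delta t}(\delta-\pi)B\,dt\le K\,\mathbb E\int_0^\infty e^{-\delta t}\big[(1+X_2)B+W^{1+\theta}\big]dt .\tag{C.3}$$

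The harvesting rate is $\mu$ when $W>0$. So the drift of $W^{2+\theta}$ is at most

$$(2+\theta)(K-\mu)W^{1+\theta}+KW^\theta\le-\mu W^{1+\theta}+K\mu^{-\theta}.$$

The term $W^{1+\theta}$ therefore contributes at most $K\mu^{-1-\theta}\le K\mu^{-2}$ to (C.3).

**Step 2: charging the backlog to the optimal harvest.** Put

$$\Phi_t=e^{\sigma_1w_1(t)-2\sigma_1^2t},\qquad\Gamma_t=\int_0^t\Phi_s^{-1}\Big(dY^*_s-\frac\mu2\,ds\Big).$$

Then $\mathbb E\Phi_t^4=1$. Since $(\pi+\frac32\sigma_1^2)B\le K\le\mu/2$, we have $d(B/\Phi)\le d\Gamma$ while $B>0$. Hence

$$\frac{B_t}{\Phi_t}\le\Gamma_t-\min_{s\le t}\Gamma_s\le\int_0^t1_{\{\Gamma_s\le\Gamma_t\}}\,\Phi_s^{-1}\,dY_s^* .$$

For the second inequality, integrate from a time at which $\Gamma$ attains its minimum on $[0,t]$ until it next reaches the level $\Gamma_t$.

The measure $dY^*$ is carried by the times at which $X^*=L(y_s)>0$. Fubini's theorem and the strong Markov property of $(X^*,y)$ give

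$$\mathbb E\int_0^\infty e^{-\delta t}(1+X_2)B\,dt\le\mathbb E\int_0^\infty e^{-\delta s}\,\Theta(y_s)\,dY_s^*,\tag{C.4}$$

where

$$\Theta(y')=\int_0^\infty e^{-\delta t}\,\mathbb E'\big[(1+X_2(t))\Phi_t;\ \Gamma_t\ge0\big]dt\le K\int_0^\infty e^{-\delta t/2}\,\mathbb P'(\Gamma_t\ge0)^{1/2}dt .$$

Here $\mathbb P'$ refers to the process started on the threshold at $(L(y'),y')$, with $y'<y^*$. The last inequality uses the Cauchy–Schwarz inequality and the tameness of $X_2$.

**Step 3: the delay.** Put $a=L(y')$. Since $a^\theta-s^\theta\ge a^{\theta-1}(a-s)$ for $0\le s\le a$, Lemma B.2(a) gives

$$a-L(y_s)\le\min\big\{a,\ Ka^{1-\theta}|y_s-y'|\big\}.$$

Skorokhod's formula for $Y^*$ now yields, for $t\le1$,

$$\|Y_t^*\|_{16}\le K\sqrt t+\big\|\max_{s\le t}\,(a-L(y_s))\big\|_{16}\le K\beta(t),\qquad\beta(t)=\min\{a+\sqrt t,\ a^{1-\theta}\sqrt t\}.\tag{C.5}$$

If $\Gamma_t\ge0$, then $Y^*_t\,\max_{[0,1]}\Phi/\min_{[0,1]}\Phi\ge\mu t/2$. Markov's inequality gives

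$$\mathbb P'(\Gamma_t\ge0)^{1/2}\le K\min\Big\{1,\Big(\frac{\beta(t)}{\mu t}\Big)^4\Big\}\qquad\text{for } t\le1 .$$

The integral of the right side over $[0,1]$ is at most $K(\omega(a)+\mu^{-2})$.

For $t>1$, divide $[0,t]$ into $\lceil t\rceil$ equal intervals. If $\Gamma_t\ge0$, then $\Gamma$ has a nonnegative increment over one of them. From any state on or below the threshold, $\|Y^*_1\|_{16}\le K$, because $X^*\le\overline L$. Hence $\mathbb P'(\Gamma_t\ge0)\le Kt\mu^{-8}$. Altogether,

$$\Theta(y')\le K\big(\omega(L(y'))+\mu^{-2}\big).\tag{C.6}$$

If $a_{12}=0$ and $L$ is constant, the factor $1+X_2$ is not needed and (C.5) holds with $\beta(t)=\sqrt t$. Then $\Theta\le K\mu^{-2}$, which proves Remark 2.7.

**Step 4: the harvest at low stock levels.** We claim that

$$\mathbb E\int_0^\infty e^{-\delta s}\,1_{\{X^*\le u\}}\,dY_s^*\le Ku\qquad\text{for all }u>0.\tag{C.7}$$

The left side is at most $V_\infty$, so we may assume that $u$ is small. By (B.4), harvesting at a stock level in $(0,u]$ then occurs only when $c\le X_2\le e^{y^*}$.

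By Assumption 2.4, the process $Q=X^*/X_2$ has nonpositive drift, and harvesting lowers it by $dY^*/X_2$. Apply Itô's formula to the increasing concave function $q\mapsto uq/(u+q)$, which takes values in $[0,u]$. This gives

$$\mathbb E\int_0^\infty\frac{u^2}{(u+Q)^2}\,\frac{dY^*}{X_2}\le u .$$

When $X^*\le u$ and $c\le X_2\le e^{y^*}$, the coefficient of $dY^*$ is bounded below by a positive constant independent of $u$. This proves (C.7).

Finally, combine (C.3), (C.4) and (C.6), and apply (C.7) with $u=2^{-j}\overline L$ for each $j\ge0$. We obtain

$$\Delta_\mu\le K\mu^{-2}+K\sum_{j\ge0}2^{-j}\,\omega(2^{-j}\overline L)\le K\int_0^1\omega(a)\,da .$$

This matches the lower bound of Section C.1 and completes the proof of Theorem 2.6. $\square$
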